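# Approximately Stationary Graph Processes and the Limits of Shift Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random graph signal is stationary when its covariance commutes with the graph shift operator. This condition can be checked in the vertex domain, and it guarantees that a graph Fourier transform decorrelates the signal. This paper asks whether the guarantee survives when the commutator has size at most $\delta$ instead of zero. Errors are measured in the normalized Frobenius norm. Both the covariance and the weights of the shift may be corrected, but no edge may be added. Without the last restriction, known theorems on almost commuting matrices give a correction that vanishes with $\delta$, uniformly in the number $N$ of nodes. We show that this fails for adjacency and Laplacian shifts on standard sparse graphs when long-range correlations are allowed. On a grid of side $n$, an explicit covariance with $\delta=O(1/n)$ needs a correction of constant size, and on a path this threshold is sharp. On Erdős–Rényi graphs of fixed mean degree $c$, a size-independent guarantee holds with high probability if and only if $c\le 1$. Finally, for the adjacency matrix of a path with $N\ge\delta^{-2}$ and correlations of range $r$, the worst-case correction vanishes exactly when $r\delta\to0$, and for fixed $r$ it has exact order $\delta^{1/3}$.

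## I. Introduction

Graph signal processing describes the support of a signal by a graph shift operator (GSO), a matrix $S$ with the sparsity pattern of the graph. The eigenvectors of $S$ define the graph Fourier transform (GFT). A random signal has a power spectral density when the GFT diagonalizes its covariance $C$, and spectral estimation on graphs starts from this assumption.

Stationarity on graphs was introduced in [2] and developed in [1], [3]. Marques, Segarra, Leus, and Ribeiro [1, Def. 2] showed that, for a normal GSO, simultaneous diagonalizability is equivalent to a shift invariance of the correlations, namely $SC=CS$. They point to this local condition as a basis for stationarity tests, and they find real data that are only approximately stationary. Later work penalizes the Frobenius norm of a commutator while also correcting the GSO [4]. It is therefore natural to try to strengthen the equivalence in [1]. If $SC-CS$ is small, is $C$ close to a covariance that is stationary for a slightly reweighted graph?

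If the corrected GSO may be dense, the answer is yes. In the operator norm this is Lin's theorem [5], which has a sharp quantitative form [6] and a real version [7]. In the normalized Frobenius norm, two Hermitian contractions whose commutator has size $\delta\le1/16$ are each within $2\delta^{1/4}$ of a commuting pair [9]; see also [8] and the recent work [10]. These results do not require the approximants to keep a sparsity pattern, even when the input is tridiagonal as in [11]. The closest lower bound we know is in [10]. It pairs a diagonal matrix with the adjacency matrix of a path, for a restricted class of approximants in which the diagonal matrix becomes piecewise constant.

The goal of this paper is to show what changes when the corrected GSO must live on the given graph. We first define a distance to stationarity (Sec. II). We then construct covariances on paths and grids whose commutator vanishes while this distance does not (Sec. III). The same failure occurs on sparse, locally tree-like graphs with linearly many independent cycles and bounded mean square degree, which yields a phase transition for Erdős–Rényi graphs (Sec. IV). The location of that transition comes from the appearance of continuous spectrum, discovered by Bordenave, Sen, and Virág [12]. These results impose no bound on the range of the correlations. For long paths we also determine how much a bounded range helps (Sec. V).

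**Notation:** The operator and Frobenius norms are $\|X\|$ and $\|X\|_F$, and $\|X\|_N:=\|X\|_F/\sqrt N$. We write $[X,Y]:=XY-YX$, and $X_J$ is the principal submatrix on the set $J$. The symbols $\lesssim$ and $\gtrsim$ hide positive absolute constants. Shifts and covariances are real.

## II. Graph Shifts and Distance to Stationarity

Let $\mathcal G$ be a graph with $N$ nodes. A *shift on* $\mathcal G$ is a matrix $T$ such that $T_{ji}\ne0$ only if $i=j$ or $(i,j)$ is an edge. Graphs are undirected except in Remark 1, and $\mathcal S(\mathcal G)$ denotes the symmetric shifts on $\mathcal G$.

**Definition 1** ([1, Def. 2]). A zero-mean process with covariance $C$ is *stationary* in a normal shift $T$ if $[T,C]=0$.

**Definition 2.** The *distance to stationarity* of the pair $(S,C)$ is
$$\Delta(S,C):=\inf\big\{\|S-T\|_N+\|C-C'\|_N\big\},$$
where $T$ ranges over the normal shifts on $\mathcal G$ and $C'$ over the covariances stationary in $T$. The *stability modulus* of $S$ is
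$$\omega_S(\delta):=\sup\big\{\Delta(S,C):\ 0\preceq C\preceq I,\ \|[S,C]\|_N\le\delta\big\}.$$
We write $\omega_{S,r}(\delta)$ when $C$ must also satisfy $C_{ij}=0$ for nodes more than $r$ hops apart.

The corrected shift $T$ may depend on $C$, add self-loops, change signs, and delete edges. White noise passed through a polynomial in $T$ is stationary in $T$. Hence lower bounds on $\Delta$ also hold for the filter-based definition [1, Def. 1].

### A. Properties of the Distance

For a symmetric $T$ with eigenprojections $P_i$, set
$$\mathcal P_T(B):=\sum_iP_iBP_i,\qquad \operatorname{off}_T(B):=\|B-\mathcal P_T(B)\|_N .$$
The map $\mathcal P_T$ is the orthogonal projection onto the matrices that commute with $T$. It preserves positive semidefiniteness and does not increase the operator norm. Thus $\operatorname{off}_T(C)$ measures the correlation left between distinct frequencies of $T$.

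**Property 1.** If $S\in\mathcal S(\mathcal G)$, then
$$\Delta(S,C)=\inf_{T\in\mathcal S(\mathcal G)}\big\{\|S-T\|_N+\operatorname{off}_T(C)\big\}.\tag{1}$$

*Proof:* If $T$ commutes with the symmetric matrix $C'$, then so does $(T+T^T)/2$, which is no farther from $S$. For symmetric $T$, the best $C'$ is $\mathcal P_T(C)$. ∎

**Property 2.** Let $S$ be symmetric, $0\preceq C\preceq I$, and $\|[S,C]\|_N\le\delta$. Let $P$ be an orthogonal projection of rank at least $(1-\varepsilon)N$ that commutes with $S$. If the distinct eigenvalues of $S$ on the range of $P$ are at least $\gamma$ apart, then
$$\Delta(S,C)\le\operatorname{off}_S(C)\le\sqrt{2\varepsilon}+\delta/\gamma .$$

*Proof:* We have $\|C-PCP\|_F^2\le2\varepsilon N$ and $[S,PCP]=P[S,C]P$. In an eigenbasis of $S$ on the range of $P$, delete the entries of $PCP$ that join distinct eigenvalues. The result commutes with $S$, and the deleted part has normalized norm at most $\delta/\gamma$. ∎

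**Property 3.** If $X,Y$ are Hermitian and $f$ is $L$-Lipschitz, then
$$|\operatorname{tr}f(X)-\operatorname{tr}f(Y)|\le L\sum_{i,j}|X_{ij}-Y_{ij}|.$$

This follows from Lidskii's inequality [13, Ch. III]. It bounds the $\ell_1$ distance between the ordered spectra by the trace norm of $X-Y$, which is at most $\sum_{i,j}|X_{ij}-Y_{ij}|$.

## III. Paths and Grids

In this section $\mathcal G$ is the Cartesian product of a path on $n\ge15$ nodes with an arbitrary graph $\mathcal H$ on $h$ nodes, so that $N=nh$. This covers grids of side $n$ in every dimension. The GSO $S$ is the adjacency matrix or the Laplacian.

**Proposition 1.** For every $\delta>0$,
$$\omega_S(\delta)\gtrsim\min\{1,n\delta\}.\tag{2}$$
If $\mathcal G$ is a path, then also $\omega_S(\delta)\lesssim(N\delta)^{1/3}$. On paths, therefore, $\omega_S(\delta_N)\to0$ if and only if $N\delta_N\to0$.

The upper bound is obtained with $T=S$. The freedom to reweight a path thus does not move the threshold at all.

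The lower bound comes from an explicit process. View three segments of the path as three channels of a time series. Correlate channels 1 and 2, and channels 2 and 3, at lag zero. Correlate channels 3 and 1 at lag one. If the strength of these correlations varies slowly, the covariance is almost shift invariant. However, the lags around the triangle do not sum to zero, and a trace identity shows that no small reweighting can accommodate this.

**Proposition 2.** Let $k\ge1$ be an integer with $15k\le n$. There is a symmetric $B$, vanishing on pairs of nodes more than $15k$ hops apart, such that $\|B\|\le2$, $\|[S,B]\|\le4/k$, and
$$\|S-T\|_N+\operatorname{off}_T(B)\gtrsim1\qquad\text{for all }T\in\mathcal S(\mathcal G).\tag{3}$$

*Proof:* **Construction.** Let $L=4k+1$ and index a segment of $L$ nodes by $t=0,\dots,4k$. Define
$$g_t=\max\Big\{0,\,1-\frac{|t-k|}{k}\Big\},\qquad\phi_t=\frac{\min\{t,4k-t\}}{2k}.$$
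Let $\Gamma=\operatorname{diag}(g)$ and $\Phi=\operatorname{diag}(\phi)$. Let $Ze_t=e_{t+1}$ with $Ze_{4k}=0$, so that $A=Z+Z^T$ is the adjacency matrix of the segment.

A *cell* consists of three consecutive segments. Place $p=\lfloor n/(3L)\rfloor\ge n/(30k)$ disjoint cells along the path. On each cell put
$$B=\begin{pmatrix}0&\Gamma&\Gamma Z^T\\ \Gamma&0&\Gamma\\ Z\Gamma&\Gamma&0\end{pmatrix}\otimes I_h,$$
and let $B$ vanish elsewhere. Each block has norm at most one, so $\|B\|\le2$.

The rows and columns of $B$ vanish at the ends of the segments. The edges leaving a segment and the boundary terms of the path Laplacian therefore do not contribute to $[S,B]$. Neither does the part of $S$ that acts on $\mathcal H$. Now $\|[A,\Gamma]\|\le2/k$. Also $[A,Z\Gamma]=Z[A,\Gamma]$, because $[A,Z]$ is diagonal and supported at the two ends. Hence $\|[S,B]\|\le4/k$.

**A trace identity.** Fix a cell $J$, regarded as a set of $3Lh$ nodes. For $a=1,2,3$, let $\Phi_a$ equal $\Phi\otimes I_h$ on its $a$th segment and zero elsewhere. Define
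$$\begin{aligned}F_J(T,Y):={}&\operatorname{tr}\big([T,\Phi_1]\,Y\Phi_2Y\Phi_3Y\big)+\operatorname{tr}\big(\Phi_1Y[T,\Phi_2]\,Y\Phi_3Y\big)\\&+\operatorname{tr}\big(\Phi_1Y\Phi_2Y[T,\Phi_3]\,Y\big).\end{aligned}$$
If $[T,Y]=0$, the product rule gives
$$F_J(T,Y)=\operatorname{tr}\,[T,\Phi_1Y\Phi_2Y\Phi_3Y]=0.\tag{4}$$
This is a cubic variant of the virial identity of quantum mechanics.

To evaluate $F_J(S,B)$, note that $\operatorname{tr}(MZ\Gamma)=\sum_tg_tM_{t,t+1}$ for any $M$. Moreover, $[A,\Phi]_{t,t+1}=1/(2k)$ whenever $g_t\ne0$. Writing $\psi_t=g_t\phi_t$, we obtain
$$|F_J(S,B)|=\frac h{2k}\sum_tg_t\big(\psi_{t+1}^2+\psi_t\psi_{t+1}+\psi_t^2\big)\ge\frac h{128}.\tag{5}$$
The inequality holds because $g_t,\phi_t\ge1/2$ at the integers of $[k,3k/2]$, of which there are at least $k/2$.

**Stability of the identity.** Let $T\in\mathcal S(\mathcal G)$ and $Y=\mathcal P_T(B)$, so that $\|Y\|\le2$. The diagonal of $\Phi_a$ changes by at most $1/(2k)$ along any edge. It vanishes at both ends of any edge that leaves its segment. Consequently $[T,\Phi_a]$ is supported in $J$, and
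$$\|[T-S,\Phi_a]\|_F\le\frac{\|(T-S)_J\|_F}{2k},\qquad\|[S,\Phi_a]\|\le\frac1k.$$
This is the only step that uses the sparsity of $T$. In particular, $F_J$ depends on $Y$ only through $Y_J$.

In $F_J(T,Y)$, first replace $T$ by $S$, and then replace the nine factors $Y$ by $B$ one at a time. Using $|\operatorname{tr}(XM)|\le\sqrt{|J|}\,\|X\|_F\|M\|$ with (4) and (5), we find
$$\frac h{128}\le\frac{\sqrt{|J|}}k\Big(12\|(T-S)_J\|_F+36\|(Y-B)_J\|_F\Big).$$
Summing over the cells and applying Cauchy–Schwarz gives
$$\frac{N}{30\cdot128\,k}\le\frac{ph}{128}\le\frac{36N}k\big(\|T-S\|_N+\operatorname{off}_T(B)\big),$$
which is (3). ∎

*Proof of Proposition 1:* Let $s=\min\{1,k\delta\}/4$ and $C=I/2+sB$. Then $0\preceq C\preceq I$ and $\|[S,C]\|\le\delta$. Since $\operatorname{off}_T(C)=s\operatorname{off}_T(B)$, equations (1) and (3) give
$$\Delta(S,C)\gtrsim\min\{1,k\delta\}.\tag{6}$$
Taking $k=\lfloor n/15\rfloor$ proves (2).

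On a path, the adjacency and Laplacian eigenvalues are $2\cos\frac{\pi j}{N+1}$ and $2-2\cos\frac{\pi(j-1)}N$, for $1\le j\le N$. In both cases the $j$th gap is $\gtrsim\min\{j,N-j\}/N^2$. Discard the $\lfloor\varepsilon N\rfloor$ smallest and the $\lfloor\varepsilon N\rfloor$ largest eigenvalues. Property 2 gives $\Delta\lesssim\sqrt\varepsilon+N\delta/\varepsilon$, and we take $\varepsilon=(N\delta)^{2/3}$. If this value is at least $1/2$, the trivial bound $\Delta\le1$ suffices. ∎

**Remark 1.** On the directed cycle with $N\ge3$, a diagonal covariance already defeats every normal reweighting. The example is a variant of the clock and shift pair in [14]. Let $S$ be the cyclic shift and $C=\operatorname{diag}\big((1+\cos(2\pi i/N))/2\big)$, so that $\|[S,C]\|\le\pi/N$.

Any shift has the form $Te_i=b_ie_i+w_ie_{i+1}$. Normality forces $w_i^2=w_{i+1}^2$ and $w_i(b_i-b_{i+1})=0$. If the $w_i$ vanish, then $\|S-T\|_N\ge1$. Otherwise $b$ is constant, so a stationary covariance commutes with a signed cyclic permutation and has constant diagonal. Hence $\Delta(S,C)\ge1/\sqrt8$.

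## IV. Locally Tree-Like and Random Graphs

The construction of Sec. III uses translations between distant parts of the graph, which a random graph does not have. We use eigenvalue multiplicities instead. A covariance that mixes the frequencies within each narrow band of $S$ almost commutes with $S$. If the mixing is random, only a shift with very large eigenspaces can make it nearly stationary.

**Definition 3.** A sequence of sets $\mathcal T_N\subset\mathcal S(\mathcal G_N)$ is *$\alpha$-diffuse* if the following holds for every fixed $\beta>0$, uniformly over $T\in\mathcal T_N$. The eigenspaces of $T$ of dimension at most $\beta N$ have total dimension at least $(\alpha-o(1))N$.

### A. One Covariance for All Reweightings

The main difficulty is that $T$ is chosen after $C$. The next result produces a single covariance that is far from stationary for all the candidate shifts at once.

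**Proposition 3.** Suppose that $\mathcal G_N$ has $O(N)$ edges, that $S\in\mathcal S(\mathcal G_N)$ satisfies $\|S\|_N=O(1)$, and that $\mathcal T_N$ is $\alpha$-diffuse. Fix $\delta>0$ and $0<\varepsilon<\alpha/4$. For all large $N$ there is a symmetric $B$ with $\|B\|\le3$, $\|B\|_N^2\le1+\varepsilon$, $\|[S,B]\|\le\delta$, and
$$\operatorname{off}_T(B)^2\ge\alpha-4\varepsilon\qquad\text{for all }T\in\mathcal T_N.$$

*Proof:* See Appendix A. ∎

**Remark 2.** The constant in (2) is small, but the failure becomes complete if edges may not be deleted. Consider a grid of fixed dimension and side $n\to\infty$. Let $\mathcal T_N$ contain *all* symmetric shifts with nonzero edge weights, whether or not they are close to $S$. An eigenvector of such a shift is determined by its values on one face of the grid. Multiplicities are thus at most $N/n$, and $\mathcal T_N$ is 1-diffuse.

For $C=I/2+B/6$ and every $T\in\mathcal T_N$, Prop. 3 gives
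$$\operatorname{off}_T(C)\ge\tfrac16\sqrt{1-4\varepsilon},\qquad\|C-I/2\|_N\le\tfrac16\sqrt{1+\varepsilon}.$$
The covariance $C$ is as nearly shift invariant as we like, yet white noise is essentially its best stationary approximation.

### B. Multiplicities After Reweighting

The *cycle rank* of a graph is the least number of edges whose removal leaves a forest. Consider graphs $\mathcal G_N$, with $N\to\infty$, that satisfy the following for constants $K,\rho>0$.

- **(A1)** The degrees satisfy $\sum_i\deg(i)^2\le KN$.
- **(A2)** For each fixed $\ell$, only $o(N)$ edges lie on cycles of length at most $\ell$.
- **(A3)** The cycle rank is at least $\rho N$.

**Proposition 4.** Assume (A1)–(A3), and let $S$ be the adjacency matrix or the Laplacian. The sets $\{T\in\mathcal S(\mathcal G_N):\|T-S\|_N^2\le\rho/8\}$ are $\alpha$-diffuse with $\alpha=\rho^2/(4K)$.

*Proof:* See Appendix B. ∎

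The principle that long paths in a tree limit the atoms of its spectrum is due to [12, Thm. 1.5 and Prop. 1.6]. Prop. 4 is the form needed here, for finite graphs and adversarial, possibly unbounded, weights. Combining it with Prop. 3 gives the main result of this section.

**Proposition 5.** Assume (A1)–(A3), and let $S$ be the adjacency matrix or the Laplacian. For every fixed $\delta>0$ and all large $N$,
$$\omega_S(\delta)\ge\min\Big\{\sqrt{\rho/8},\ \frac{\rho}{24\sqrt K}\Big\}.\tag{7}$$

*Proof:* Apply Prop. 3 to the sets in Prop. 4 with $\varepsilon=3\alpha/16$, and put $C=I/2+B/6$. Every $T\in\mathcal S(\mathcal G_N)$ satisfies either $\|T-S\|_N>\sqrt{\rho/8}$ or $\operatorname{off}_T(C)\ge\sqrt\alpha/12$. Now use (1). ∎

The right side of (7) does not depend on $\delta$. On these graphs, no fixed tolerance on the commutator certifies that a process is close to stationary. This remains so if the commutator is measured in the operator norm.

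### C. Erdős–Rényi Graphs

**Proposition 6.** Let $S$ be the adjacency matrix or the Laplacian of an Erdős–Rényi graph with edge probability $c/N$, where $c>0$ is fixed.

(a) If $c\le1$, then for every $\varepsilon>0$ there is $\delta>0$ such that $\mathbb P\{\omega_S(\delta)\le\varepsilon\}\to1$.

(b) If $c>1$, then there is $\kappa>0$ such that $\mathbb P\{\omega_S(\delta)\ge\kappa\}\to1$ for every $\delta>0$.

Conclusion (b) also holds for uniformly random regular graphs of any fixed degree at least three.

*Proof:* We use classical facts on random graphs [15].

(a) The fraction of nodes in components of size at most $k$ converges in probability to the probability that a Poisson($c$) branching process has total size at most $k$. For $c\le1$ this tends to one with $k$. Fix $k$ so that the fraction exceeds $1-\varepsilon^2/8$ with probability tending to one. The eigenvalues of all graphs with at most $k$ nodes form a finite set, with some minimum gap $\gamma>0$. Apply Property 2 to the projection onto the small components, with $\delta=\varepsilon\gamma/2$.

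(b) The mean square degree converges in probability to $c^2+c$, which gives (A1). Let $x<1$ solve $xe^{-x}=ce^{-c}$. Up to $o(N)$ terms in probability, the giant component has $(1-x/c)N$ nodes and $(1-x^2/c^2)cN/2$ edges. Its mean degree thus tends to $c+x$. This exceeds two, because the logarithmic mean of $x$ and $c$ is one, and (A3) follows.

The expected number of cycles of any fixed length is bounded. Hence, for some deterministic $\ell_N\to\infty$, at most $\sqrt N$ edges lie on cycles of length at most $\ell_N$, with probability tending to one. Apply Prop. 5 to the sequence of graphs that minimize $\omega_S(\delta)$ subject to these three conditions.

For regular graphs, (A1) and (A3) are immediate and the same bound on cycle counts holds. ∎

## V. Processes with Local Correlations

Graph filters of low degree generate correlations of short range [1, Property 3]. The examples in Props. 2 and 3 are not subject to a fixed range, so it is natural to ask whether locality restores stability. On a path it does.

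**Proposition 7.** Let $S$ be the adjacency matrix of a path. Let $r\ge1$ be an integer, $0<\delta\le\min\{1/r,1/8\}$, and $N\ge\delta^{-2}$. Then
$$\max\{\delta^{1/3},\,r\delta\}\ \lesssim\ \omega_{S,r}(\delta)\ \lesssim\ \min\{(r^2\delta)^{1/3},\,(r\delta)^{1/5}\}.\tag{8}$$
The lower bound $\delta^{1/3}$ is attained by a diagonal covariance.

*Proof:* The upper bound is proved in Appendix C and the lower bound $\delta^{1/3}$ in Appendix D. For $r<15$ the latter implies the bound $r\delta$. For $r\ge15$, use (6) with $k=\lfloor r/15\rfloor$, which is allowed because $r\le1/\delta\le N$. ∎

Since $\omega_{S,r}(\delta)$ is nondecreasing in $r$ and $\delta$, (8) has two sharp consequences for paths with $N\ge\delta^{-2}$ as $\delta\to0$. First, the modulus tends to zero if and only if $r\delta\to0$. Second, for fixed $r$ its order is exactly $\delta^{1/3}$.

The upper bound cuts the path into pieces and makes the process stationary on each. The balance between the number and the length of such pieces also appears in [10]. The lower bound says that, for fixed $r$, no other reweighting improves on cutting by more than a constant factor. This includes weak disorder that localizes the eigenvectors, and it allows the corrected covariance to be an arbitrary dense matrix.

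## VI. Conclusion

The equivalence in [1] between shift invariance and spectral stationarity has no size-independent approximate version on paths, grids, or supercritical sparse Erdős–Rényi graphs, even when all the weights may be adjusted. Such a version does hold for Erdős–Rényi graphs of mean degree at most one. It also holds for bounded-range correlations on long paths, with optimal exponent $1/3$.

Two questions remain open. The bounds in (8) do not determine the joint dependence on $r$ and $\delta$. We also do not know whether bounded-range correlations ensure stability on all undirected graphs of bounded degree.

## Appendices

### A. Proof of Prop. 3

**A random matrix.** Since $\|S\|_N=O(1)$, some fixed bounded interval contains at least $(1-\varepsilon)N$ eigenvalues of $S$. Divide it into a fixed number $q$ of intervals of length at most $\delta/3$. Keep those that contain at least $m:=\varepsilon N/q$ eigenvalues. Let $Q_a$ be their spectral projections, of ranks $m_a\ge m$. Then $Q=\sum_aQ_a$ has rank at least $(1-2\varepsilon)N$.

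On the range of each $Q_a$, draw an independent Gaussian symmetric matrix $B_a$. Its coordinates in a Frobenius-orthonormal basis are independent, with mean zero and variance $2/m_a$. Put $B=\sum_aB_a$. Then
$$\mathbb EB^2=\sum_a(1+1/m_a)Q_a\succeq Q.$$
Each $B_a$ is a normalized Gaussian orthogonal ensemble matrix, so $\|B_a\|\to2$ and $\|B_a\|_F^2/m_a\to1$ in probability [16]. With probability tending to one, therefore, $\|B\|\le3$ and $\|B\|_N^2\le1+\varepsilon$. On each block, $S$ is within $\delta/6$ of a scalar, so that $\|[S,B]\|\le\delta$ on this event.

**A fixed shift.** Let $\beta=\varepsilon^2/(2q)$ and $T\in\mathcal T_N$. Call an eigenprojection $P_i$ of $T$ *light* if its rank is at most $\beta N$, and let $P$ be the sum of the light ones. Then
$$\|B-\mathcal P_T(B)\|_F^2\ge\|PB\|_F^2-\sum_{i\text{ light}}\|P_iBP_i\|_F^2.$$
The first term has expectation at least $\operatorname{tr}(PQ)\ge(\alpha-2\varepsilon-o(1))N$. The sum is the squared norm of the projection of $B$ onto a space of dimension at most $\beta N^2$. Since $B$ has variance at most $2/m$ in every unit direction, the sum has expectation at most $2\beta N^2/m=\varepsilon N$.

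The quantity $\|B-\mathcal P_T(B)\|_F$ is a $\sqrt{2/m}$-Lipschitz function of independent standard Gaussians. Its variance is thus at most $2/m$, and it falls $t$ below its mean with probability at most $e^{-mt^2/4}$ [17]. Taking $t=N^{1/4}$, we obtain, uniformly in $T$,
$$\operatorname{off}_T(B)^2\ge\alpha-3\varepsilon-o(1)\tag{9}$$
except with probability $\exp(-\varepsilon N^{3/2}/(4q))$.

**All shifts.** We claim that $\{\mathcal P_T:T\in\mathcal T_N\}$ contains a $(1/N)$-net of size $e^{O(N\log N)}$. Here the $\mathcal P_T$ are operators on the Euclidean space of symmetric matrices, compared in the operator norm.

Let $\mathcal L_T(X)=[T,[T,X]]$ and $\mathcal R_T=(\mathrm{Id}+\mathcal L_T)^{-1}$. In an eigenbasis of $T$, the map $\mathcal L_T$ multiplies each entry by the squared difference of the corresponding eigenvalues. Thus $\mathcal R_T$ is a contraction, and $\mathcal R_{jT}\to\mathcal P_T$ as $j\to\infty$.

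Fix an orthonormal basis of the symmetric matrices. By Cramer's rule, the entries of $\mathcal R_T$ are rational functions of the $D=O(N)$ free entries of $T$. Their numerators and their common positive denominator have degree at most $2N^2$. Compare every entry with every multiple of $N^{-3}$ in $[-1,1]$. The outcomes are the signs of $M\le3N^7$ polynomials of degree at most $2N^2$.

By the Warren-type bound in [18, Thm. 6.2.1], $M$ real polynomials of degree at most $d$ in $D$ variables have at most $(50dM/D)^D$ sign patterns when $M\ge D\ge2$. In our case this is $e^{O(N\log N)}$. If $T$ and $T'$ have the same pattern, the entries of $\mathcal R_T$ and $\mathcal R_{T'}$ differ by at most $N^{-3}$. Hence $\|\mathcal R_T-\mathcal R_{T'}\|\le1/N$.

Assign to each $T\in\mathcal T_N$ a pattern taken by $jT$ for infinitely many positive integers $j$. If $T$ and $T'$ receive the same pattern, passing to the limit gives $\|\mathcal P_T-\mathcal P_{T'}\|\le1/N$. One representative per assigned pattern proves the claim.

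A union bound gives (9) on the whole net with probability tending to one. Passing from the net to $\mathcal T_N$ changes $\operatorname{off}_T(B)$ by at most $3/N$, and the result follows. ∎

### B. Proof of Prop. 4

Fix $\beta>0$ and any sequence of admissible shifts $T=T_N$. It suffices to establish the bound in Def. 3 along a further subsequence of any given subsequence. By (A1), $\|T\|_F^2=O(N)$. By (A2), there is $\ell=\ell_N\to\infty$ such that only $o(N)$ edges lie on cycles of length at most $\ell$. Call these edges *short*.

**Long paths.** An edge with $|T_{ij}|<1/2$ contributes at least $1/2$ to $\|T-S\|_F^2$, so there are at most $\rho N/4$ such edges. Delete them and the short edges. For large $N$, the remaining graph $\mathcal G'$ has cycle rank at least $\rho N/2$.

Choose a maximal family of node-disjoint paths in $\mathcal G'$, each with $\ell$ nodes. Let $p\le N/\ell$ be their number and $U$ their node set. The graph $\mathcal G'-U$ has no cycle of length at most $\ell$ and no path with $\ell$ nodes, so it is a forest. Therefore $\sum_{i\in U}\deg(i)\ge\rho N/2$. Cauchy–Schwarz and (A1) give $|U|\ge\alpha N$. Let $T^\circ$ be the principal submatrix of $T$ outside $U$.

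**A determinant inequality.** We use the subharmonicity method of Herman [19] and Craig and Simon [20]. Orient the chosen paths. For each path edge $i\to j$, multiply $T_{ij}$ by $z$ and $T_{ji}$ by $z^{-1}$. The resulting matrix $T(z)$ is Hermitian when $|z|=1$.

Fix $\lambda=E+\mathrm i\eta$ with $E\in\mathbb R$ and $0<\eta<1$, and put $f(t)=\log|t-\lambda|$. From $T(z)-\lambda I$, remove the rows of the last nodes of the paths and the columns of their first nodes. Let $w(z)$ be the determinant of what remains.

Exactly $|U|-p$ of the remaining entries carry the factor $z$, and they lie in distinct rows and columns. The coefficient of $z^{|U|-p}$, which is the top coefficient of the Laurent polynomial $w$, is therefore
$$\pm\det(T^\circ-\lambda I)\prod_{i\to j}T_{ij}.$$
By Jensen's formula, the mean of $\log|w|$ on the unit circle is at least $\operatorname{tr}f(T^\circ)-N\log2$.

A minor of order $N-p$ is bounded in modulus by the product of the $N-p$ largest singular values. For $|z|=1$, all singular values of $T(z)-\lambda I$ are at least $\eta$. Hence $|w(z)|\le\eta^{-p}|\det(T(z)-\lambda I)|$, and
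$$\frac1{2\pi}\int_0^{2\pi}\operatorname{tr}f\big(T(e^{\mathrm i\theta})\big)\,d\theta\ge\operatorname{tr}f(T^\circ)-N\log2-p\log\frac1\eta.\tag{10}$$

**Removing the phases.** We claim that $\operatorname{tr}f(T(z))=\operatorname{tr}f(T)+o(N)$, uniformly on $|z|=1$. Fix $M\ge1$. Obtain $\widetilde T(z)$ by setting to zero the entries on short edges, the entries of modulus above $M$, and the rows and columns of nodes of degree above $M$.

By (A1) and $\|T\|_F^2=O(N)$, this changes $O(N/M)+o(N)$ entries. By Cauchy–Schwarz, their moduli sum to $O(N/\sqrt M)+o(N)$. Since $f$ is Lipschitz, Property 3 gives a bound of the same order for the change in $\operatorname{tr}f$.

A closed walk of length at most $\ell$ in the support of $\widetilde T(z)$ traces a tree, apart from loops. It crosses each edge equally often in both directions, so $\operatorname{tr}\widetilde T(z)^j$ does not depend on $z$ for $j\le\ell$. Moreover, $\|\widetilde T(z)\|\le M(M+1)$. Uniform polynomial approximation of $f$ on $[-M(M+1),M(M+1)]$ gives
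$$\operatorname{tr}f(\widetilde T(z))=\operatorname{tr}f(\widetilde T(1))+o(N).$$
Letting $N\to\infty$ and then $M\to\infty$ proves the claim.

**Atoms.** Let $\mu_N$ and $\mu_N^\circ$ place mass $1/N$ at each eigenvalue of $T$ and $T^\circ$, respectively. Their second moments are bounded. Along a subsequence they converge weakly to measures $\mu$ and $\mu^\circ$, with $\mu^\circ(\mathbb R)\le1-\alpha$, and the integrals of $f$ converge as well. Since $p=o(N)$, (10) yields
$$\int\log|t-E-\mathrm i\eta|\,d\mu(t)\ge\int\log|t-E-\mathrm i\eta|\,d\mu^\circ(t)-\log2.$$
Divide by $\log(1/\eta)$ and let $\eta\downarrow0$. Dominated convergence gives $\mu(\{E\})\le\mu^\circ(\{E\})$ for every $E$. The atoms of $\mu$ thus have total mass at most $1-\alpha$.

Finally, let $\nu_N$ be the part of $\mu_N$ carried by eigenvalues of multiplicity above $\beta N$. These measures are tight, and each is supported on at most $1/\beta$ points. Along a further subsequence they converge to a finitely supported measure $\nu\le\mu$. Hence $\lim\nu_N(\mathbb R)=\nu(\mathbb R)\le1-\alpha$, as required. ∎

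### C. Proof of the Upper Bound in Prop. 7

Let $C$ be admissible, and extend it by zero to $\mathbb Z\times\mathbb Z$. Let $R$ be its commutator with the adjacency operator of $\mathbb Z$. The extension adds to $[S,C]$ two rows and two columns, each of norm at most one. Thus $\|R\|_F^2\le N\delta^2+4\le5N\delta^2$.

**Variation along diagonals.** Let $(\tau C)_{xy}=C_{x-1,y-1}$ and $D=\tau C-C$. Fix an integer $\ell$ with $2r\le\ell\le N$, and put
$$V=\max_{1\le j\le2\ell}\|\tau^jC-C\|_F/\sqrt N.$$
We show that
$$V\lesssim\min\{\ell r\delta,\ (\ell\delta)^{1/3}\}.\tag{11}$$

Direct substitution gives $R_{xy}=D_{x,y+1}-D_{x+1,y}$. Each antidiagonal of $D$ is supported on at most $r+1$ consecutive positions. Summing these differences gives $\|D\|_F\le(r+1)\|R\|_F$, and the first bound in (11) follows.

For the second, let $\widehat C(u,v)=\sum_{x,y}C_{xy}e^{-\mathrm i(ux-vy)}$ and $s_\pm=|\sin\frac{u\pm v}2|$. Then
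$$|\widehat D|=2s_-|\widehat C|,\qquad|\widehat R|=4s_+s_-|\widehat C|.$$
The transform of $\tau^jC-C$ has modulus at most $2\min\{1,js_-\}|\widehat C|$. Given $\varepsilon>0$, we bound its $L^2$ norm, for the normalized measure, on three regions.

- Where $s_+\ge\varepsilon$, the norm is at most $\ell\|R\|_F/\varepsilon$.
- Where $s_-\ge\varepsilon$, it is at most $\|D\|_F/\varepsilon$.
- Elsewhere $|\sin u|<2\varepsilon$, and the norm is at most $2\|\Pi C\|_F$. Here $\Pi$ is the Fourier projection onto $\{u:|\sin u|<2\varepsilon\}$.

The last set has normalized measure at most $2\varepsilon$. Since $C$ is a contraction supported on $N$ nodes, $\|\Pi C\|_F^2\le\sum_{x=1}^N\Pi_{xx}\le2\varepsilon N$. Altogether $V\lesssim\ell\delta/\varepsilon+\sqrt\varepsilon$, and $\varepsilon=(\ell\delta)^{2/3}$ proves (11).

**A stationary approximation.** Partition the path into intervals with lengths in $[\ell,2\ell)$. Obtain $T$ from $S$ by deleting the edges between intervals, so that $\|S-T\|_F^2\le2N/\ell$. We modify $C$ in three steps.

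First, delete its entries between different intervals. They occupy at most $2r$ rows per interval, so their squared Frobenius norm is at most $2rN/\ell$.

Second, in each interval $J$, replace the $j$th diagonal by its mean $t_j$. Here $t_j=t_{-j}$, and $t_j=0$ for $|j|>r$. Each diagonal with $|j|\le r$ has at least $|J|/2$ entries. For $m$ numbers with mean $\bar c$ we have $\sum_x(c_x-\bar c)^2=m^{-1}\sum_{x<y}(c_x-c_y)^2$. The total squared change is therefore at most
$$\frac2\ell\sum_{j=1}^{2\ell}\|\tau^jC-C\|_F^2\le4NV^2.$$
Also, $\|C_J\|_F^2\le|J|$ implies $\sum_jt_j^2\le2$.

Third, number the nodes of $J$ from $1$ to $n$ and apply the classical Toeplitz-minus-Hankel correction [21],
$$C'_{xy}=t_{x-y}-t_{x+y}-t_{2n+2-x-y}.$$
This expression satisfies $C'_{x-1,y}+C'_{x+1,y}=C'_{x,y-1}+C'_{x,y+1}$. It vanishes when one index is $0$ or $n+1$ and the other lies in $[1,n]$. Hence the block-diagonal matrix $C'$ commutes with $T$. Each of the two Hankel terms has squared Frobenius norm at most $2r$ per interval.

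Since $\operatorname{off}_T(C)\le\|C-C'\|_N$, Property 1 gives
$$\Delta(S,C)\lesssim V+\sqrt{r/\ell}.\tag{12}$$

Let $\zeta=\min\{(r^2\delta)^{1/3},(r\delta)^{1/5}\}$. We may assume $\zeta<1/2$, because $\Delta\le1$. Choose $\ell=\lceil r/\zeta^2\rceil\ge2r$. Since $\zeta\ge(r\delta)^{1/3}$ and $r\le1/\delta$, we have $r/\zeta^2\le1/\delta\le N$, so $\ell\le N$. Substituting in (11) and (12) gives $\Delta(S,C)\lesssim\zeta$. ∎

### D. Proof of the Lower Bound in Prop. 7

Let $\ell=\lfloor\delta^{-2/3}\rfloor\ge4$, and let $C$ be diagonal with entries
$$c_x=\tfrac\delta2\operatorname{dist}(x,2\ell\mathbb Z).$$
Then $0\preceq C\preceq I$ and $\|[S,C]\|\le\delta$. By (1), it suffices to prove $\operatorname{off}_T(C)\gtrsim\delta^{1/3}$ for every $T\in\mathcal S(\mathcal G)$ with $\|T-S\|_N^2\le1/(8\ell)$.

Write $a_j=T_{j,j+1}$ and $b_j=T_{jj}$. The path contains at least $N/(2\ell)$ full blocks $\{j\ell+1,\dots,(j+1)\ell\}$. Call a block $W$ *good* if $\|(T-S)_W\|_F^2\le1/2$. At least $N/(4\ell)$ blocks are good, and the edge weights inside them lie in $[1/2,3/2]$.

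Put $\eta=1/\ell$, $\lambda=E+\mathrm i\eta$, and $G(E)=(T-\lambda I)^{-1}$. We show that, on average over $E$, this resolvent does not decay across a good block. The argument is a finite version of the sum-rule method of Killip and Simon [22].

**A logarithmic potential.** Let $\sigma$ be the semicircle law on $[-2,2]$, whose density is at most $1/\pi$. Its potential $\int\log|w-E|\,d\sigma(E)$ is 1-Lipschitz in $w\in\mathbb C$, because its Stieltjes transform has modulus at most one. For real $w$ the potential is at most $w^2/4-1/2$, with equality on $[-2,2]$ [16]. Consequently,
$$u(t):=\int\log|t-E-\mathrm i\eta|\,d\sigma(E)$$
is 1-Lipschitz and satisfies $u(t)\le t^2/4-1/2+\eta$.

**Resolvent entries.** Let $x<y$ be interior nodes of a good block $W$, and let $J=\{x,\dots,y\}$. Obtain $T'$ from $T$ by deleting the two edges that leave $J$. Cramer's rule for tridiagonal matrices gives
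$$|G_{xy}(E)|=\Big(\prod_{j=x}^{y-1}a_j\Big)\frac{|\det(T'-\lambda I)|}{|\det(T-\lambda I)|\,|\det(T_J-\lambda I)|}.$$
By Property 3, $|\operatorname{tr}u(T')-\operatorname{tr}u(T)|\le6$. Take logarithms, integrate, and bound $\operatorname{tr}u(T_J)$ using $|J|\eta\le1$. This gives
$$\int\log|G_{xy}|\,d\sigma\ge-\sum_{j=x}^{y-1}\Big(\frac{a_j^2-1}2-\log a_j\Big)-\frac14\sum_{j\in J}b_j^2-7.$$
For $a\ge1/2$ we have $(a^2-1)/2-\log a\le\frac52(a-1)^2$. The two subtracted sums therefore total at most $\frac54\|(T-S)_W\|_F^2<1$. By Jensen's inequality,
$$\frac1\pi\int_{\mathbb R}|G_{xy}(E)|^2\,dE\ge\int|G_{xy}|^2\,d\sigma\ge e^{-16}.\tag{13}$$

**Distance to stationarity.** Let $Y=C-\mathcal P_T(C)$, so that $[C,G(E)]=[Y,G(E)]$. The spectral theorem gives $\frac\eta\pi\int G(E)G(E)^H\,dE=I$. Hence
$$4\|Y\|_F^2\ge\frac\eta\pi\int\|[C,G(E)]\|_F^2\,dE=\frac\eta\pi\sum_{x,y}(c_x-c_y)^2\int|G_{xy}(E)|^2\,dE.$$
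Within a block, $|c_x-c_y|=\delta|x-y|/2$. The sum of $(x-y)^2$ over the interior pairs of a block is $\gtrsim\ell^4$. Keeping only the good blocks and using (13), we conclude that
$$N\operatorname{off}_T(C)^2\gtrsim\frac1\ell\cdot\frac N\ell\cdot\delta^2\ell^4\gtrsim N\delta^{2/3}.\qquad∎$$

## References

[1] A. G. Marques, S. Segarra, G. Leus, and A. Ribeiro, "Stationary graph processes and spectral estimation," *IEEE Trans. Signal Process.*, vol. 65, 2017. arXiv:1603.04667.

[2] B. Girault, "Stationary graph signals using an isometric graph translation," in *Proc. EUSIPCO*, 2015.

[3] N. Perraudin and P. Vandergheynst, "Stationary signal processing on graphs," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[4] S. Rey, V. M. Tenorio, and A. G. Marques, "Robust graph filter identification and graph denoising from signal observations," arXiv:2210.08488.

[5] H. Lin, "Almost commuting selfadjoint matrices and applications," *Fields Inst. Commun.*, vol. 13, 1997.

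[6] I. Kachkovskiy and Y. Safarov, "Distance to normal elements in C\*-algebras of real rank zero," *J. Amer. Math. Soc.*, vol. 29, 2016.

[7] T. A. Loring and A. P. W. Sørensen, "Almost commuting self-adjoint matrices: the real and self-dual cases," arXiv:1012.3494.

[8] L. Glebsky, "Almost commuting matrices with respect to normalized Hilbert–Schmidt norm," arXiv:1002.3082.

[9] N. Filonov and I. Kachkovskiy, "A Hilbert–Schmidt analog of Huaxin Lin's theorem," arXiv:1008.4002.

[10] M. Bansil and I. Kachkovskiy, "On almost commuting matrices with respect to the normalized Hilbert–Schmidt norm," arXiv:2608.31000, 2026.

[11] M. B. Hastings, "Making almost commuting matrices commute," arXiv:0808.2474.

[12] C. Bordenave, A. Sen, and B. Virág, "Mean quantum percolation," arXiv:1308.3755.

[13] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[14] D. Voiculescu, "Asymptotically commuting finite rank unitary operators without commuting approximants," *Acta Sci. Math. (Szeged)*, vol. 45, 1983.

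[15] B. Bollobás, *Random Graphs*, 2nd ed. Cambridge Univ. Press, 2001.

[16] G. W. Anderson, A. Guionnet, and O. Zeitouni, *An Introduction to Random Matrices*. Cambridge Univ. Press, 2010.

[17] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[18] J. Matoušek, *Lectures on Discrete Geometry*. Springer, 2002.

[19] M. R. Herman, "Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2," *Comment. Math. Helv.*, vol. 58, 1983.

[20] W. Craig and B. Simon, "Subharmonicity of the Lyaponov index," *Duke Math. J.*, vol. 50, 1983.

[21] D. Bini and M. Capovani, "Spectral and computational properties of band symmetric Toeplitz matrices," *Linear Algebra Appl.*, vol. 52/53, 1983.

[22] R. Killip and B. Simon, "Sum rules for Jacobi matrices and their applications to spectral theory," *Ann. of Math.*, vol. 158, 2003.
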